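\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\def\Real{\mathbb{R}}
\def\dist{\mathrm{dist}}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{prb}[thm]{Problem}

\begin{document}
\begin{frontmatter}

\title{Minimum-Time Transfers of a Tethered UAV:\\ the Winch as a Means of Propulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how quickly a thrust-limited aerial vehicle can move
between two hovering configurations when a taut cable links it to a ground
winch. The cable is massless, drag is neglected and the attitude torque is
unconstrained. If the tension is unlimited and the vehicle only has to stay
above the ground, the minimum time does not grow with the distance: beyond
an explicit offset between the endpoints, it equals
$\sqrt{2z_0/a}+\sqrt{2z_1/a}$, where $z_0,z_1$ are their altitudes and $a$
is the largest upward acceleration. If a ground clearance $h>0$ is imposed,
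the minimum time equals $(3.158\ldots)\sqrt{h/a}$ times the logarithm of
the offset, up to an error that is bounded for fixed endpoint altitudes.
The leading-order cost of a large but finite tension limit is also found.
All three results hold in the plane and in space.
\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

A cable to the ground can provide an Unmanned Aerial Vehicle (UAV) with
power, communication and a reaction force. When the cable is wound on a
winch, it also gives the vehicle access to a motor that does not have to be
lifted, and that can therefore be much stronger than the propellers. This
motor, however, can only pull, and every pull is directed partly downward.

Nicotra, Naldi and Garone \cite{NNG} modeled a planar UAV attached to a
winch, characterized its attainable equilibria, and designed a controller
that steers it between them with a taut cable. They left the improvement of
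the response to future work. Tognon and Franchi \cite{TF} proved
differential flatness for a link of fixed length, and Lee \cite{Lee}
designed controllers in three dimensions. A tether has also been used to
sustain fast circular flight \cite{Schulz}. Time-optimal maneuvers are well
studied for untethered vehicles \cite{Hehn}, which need a time of order
$\sqrt D$ to cover a distance $D$. It does not seem to have been asked how
this law changes in the presence of a winch. One might expect no
improvement for outbound flight, since the cable pulls the wrong way.

This paper shows that the law changes completely in the model of
\cite{NNG} with bounded thrust. The vehicle can fly back and forth over the
station while the winch amplifies the oscillation, and the rate of
amplification diverges as the altitude tends to zero. The first
contribution concerns unlimited tension and no ground clearance. In this
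case the minimum time is bounded independently of the horizontal positions,
and its exact value is found whenever one endpoint is far enough from the
cable line of the other. The second contribution is a logarithmic law, with
the sharp constant, when a clearance is imposed. The third is an asymptotic
formula for a large distance and a large tension limit, which describes the
return to a square-root law. Each upper bound is matched by a lower bound
valid for all admissible inputs.

The underlying mechanism is parametric resonance, whose use in control is
not new. Time-optimal pumping has been studied for swings
\cite{Piccoli,Rest} and for oscillators of variable frequency
\cite{Andresen}, and the Winch-Bot \cite{Winch} moves a hanging load by
pumping. Harmonic motion at constant altitude is known from cable-suspended
robots \cite{Gosselin}. The one-dimensional problem with a bounded one-sided
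cable force, which appears as a limit in the third result, was studied in
\cite{Casting}. In \cite{Piccoli,Rest,Andresen}, the length or the frequency
ranges over a prescribed interval. Here the frequency is limited only
indirectly, by the ability of the propellers to keep the vehicle aloft. The
main technical step is to turn this state constraint into a sharp bound on
amplification, by means of two inequalities on the zeros of a linear
second-order equation.

\section{PRELIMINARIES}

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix
norm, $\Real p$ is the line spanned by $p$, and $SL_2$ is the group of real
$2\times2$ matrices of determinant one. Given a bounded measurable
$\lambda\geq0$, consider
\begin{equation}\label{eq:hill}
\ddot y+\lambda(t)y=0 .
\end{equation}
Its solutions are concave wherever they are positive. Let $G(\cdot,s)$ be
the solution with value $0$ and slope $1$ at time $s$. The Sturm separation
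theorem and the Pr\"ufer angle are used as in \cite[Ch.~XI]{Hartman}.
Finally, define
\begin{equation}\label{eq:kappa}
\kappa=\max_{\mu>0}\frac{\sqrt2\,\mu\ln\mu}{(1+\mu)^2}=0.3166\ldots
\end{equation}
The maximum is attained at the root $\mu_*=4.680\ldots$ of
$(\mu-1)\ln\mu=\mu+1$.

\section{PROBLEM STATEMENT}

\subsection{System Modeling}

Place the winch at the origin. Let $p=(x,z)\in\Real^{d-1}\times\Real$, with
$d\in\{2,3\}$, be the position of the UAV, and let $r=\|p\|$. The modeling
hypotheses are those of \cite{NNG}.

\begin{asm}\label{asm}
The cable is massless and inextensible, and acts at the center of mass.
There is no drag. No bound is imposed on the cable length or on the
attitude torque.
\end{asm}

While the cable is taut, the translational dynamics are
\begin{equation}\label{eq:model}
m\ddot p=u_1n-mge_z-T\,p/r ,
\end{equation}
where $u_1$ is the thrust, $n$ is its direction, $e_z$ is the upward unit
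vector and $T$ is the tension. For $d=2$, one has
$n=(\sin\theta,\cos\theta)$ and $\mathcal J\ddot\theta=u_2$, and this is
the model of \cite{NNG} in Cartesian coordinates. For $d=3$, $n$ is an axis
of a rigid body with full torque actuation. The winch torque is determined
by $T$ and $\ddot r$, so $T$ is regarded as an input. The constraints are
\begin{equation}\label{eq:con}
0\leq u_1\leq U,\qquad 0<T\leq T_{\max},\qquad z>h,
\end{equation}
where $mg<U<T_{\max}\leq\infty$ and $h\geq0$. Define
\[
a=\frac Um-g,\quad b=\frac Um+g,\quad
\lambda=\frac{T}{mr},\quad f=\frac{u_1}{m}n-ge_z .
\]
Then every admissible motion satisfies
\begin{equation}\label{eq:lin}
\ddot p+\lambda p=f,\qquad \lambda\geq0,\quad f_z\leq a,\quad\|f\|\leq b .
\end{equation}

\subsection{Control Objectives}

\begin{defn}
A \emph{hover} is an equilibrium satisfying \eqref{eq:con}. A
\emph{transfer} is a trajectory from one hover to another, with bounded
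measurable inputs, that satisfies \eqref{eq:con}.
\end{defn}

There are hovers at every position with $z>h$. At a hover, the thrust has a
positive vertical component and $T\leq U$.

\begin{prb}
Given hovers at $p_0=(x_0,z_0)$ and $p_1=(x_1,z_1)$, find the infimum $t^*$
of the durations of the transfers between them.
\end{prb}

The number $t^*$ is called the minimum time whether or not it is attained.
The relevant measure of distance turns out to be the \emph{offset}
\[
\Delta=\max\{\dist(p_1,\Real p_0),\ \dist(p_0,\Real p_1)\}.
\]
If the UAV starts above the station and $\|p_1\|\geq\|p_0\|$, then
$\Delta=\|x_1\|$.

Every transfer on $[0,t_f]$ will be extended to $\Real$ by keeping $p$
constant outside that interval, with $\lambda=0$ and $f=0$. The extension
satisfies \eqref{eq:lin} and $z>h$. Variation of constants gives
\begin{equation}\label{eq:voc}
p(t)=c(t)p_0+\int_0^tG(t,s)f(s)\,ds ,
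\end{equation}
where $c(t)=G(t,-1)-G(t,0)$. Note also that a transfer run backward in time
is again a transfer.

\section{LIMITS ON AMPLIFICATION}

This section bounds the function $G$ along any admissible motion. The key
observation is that the altitude is driven by the same coefficient
$\lambda$ as the horizontal position. The first lemma, which is in the
spirit of Lyapunov's inequality \cite[Ch.~XI]{Hartman}, shows that this
keeps the zeros of \eqref{eq:hill} apart.

\begin{lem}\label{lem:space}
Let $z>0$ and $\ddot z+\lambda z\leq a$ on $[t',t'']$. If a nontrivial
solution of \eqref{eq:hill} has two zeros in $[t',t'']$, then
\[
t''-t'\geq\sqrt{2z(t')/a}+\sqrt{2z(t'')/a}.
\]
\end{lem}
\begin{pf}
For $\beta\in[0,1]$, solve $\ddot y+\beta\lambda y=0$ with $y(t')=0$ and
$\dot y(t')=1$. The Pr\"ufer angle of $y$ at $t''$ is continuous in
$\beta$. It is less than $\pi$ for $\beta=0$ and, by Sturm separation, at
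least $\pi$ for $\beta=1$. Choose $\beta$ so that it equals $\pi$. Then
$y>0$ on $(t',t'')$ and $y(t'')=0$.

Let $L=t''-t'$ and $\mu=-\dot y(t'')>0$. Being concave, $y$ lies under the
triangle formed by its end tangents, whose height is $\mu L/(1+\mu)$.
Multiplying $\ddot z+\beta\lambda z\leq a$ by $y$ and integrating by parts
yields
\[
z(t')+\mu z(t'')\leq a\int_{t'}^{t''}y\,dt\leq\frac{a\mu L^2}{2(1+\mu)} .
\]
Hence
\begin{align*}
\tfrac12aL^2&\geq z(t')+z(t'')+\mu^{-1}z(t')+\mu z(t'')\\
&\geq\big(\sqrt{z(t')}+\sqrt{z(t'')}\big)^2 ,
\end{align*}
as claimed. $\hfill\Box$
\end{pf}

The second lemma shows that one solution can be strongly amplified only if
another solution has two close zeros.

\begin{lem}\label{lem:gain}
Assume that any two zeros of any nontrivial solution of \eqref{eq:hill} on
$\Real$ are at least $\ell$ apart. Let $t'<t''$ be consecutive zeros of a
nontrivial solution $y$, and let $\mu=|\dot y(t'')/\dot y(t')|$. Then
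\begin{equation}\label{eq:gain}
t''-t'\geq\ell\,\frac{(1+\mu)^2}{4\mu}.
\end{equation}
\end{lem}
\begin{pf}
The case $\mu=1$ is the hypothesis, and time reversal exchanges $\mu$ and
$1/\mu$. Hence assume $\mu>1$, $t'=0$, $t''=L$ and $\dot y(0)=1$. By
concavity,
\[
0<y(t)\leq Y(t):=\min\{t,\mu(L-t)\},\qquad 0<t<L .
\]
The corner of $Y$ is at $t_c=\mu L/(1+\mu)$. Set
$s=t_c(\mu-1)/(\mu+1)$ and, for $t\in[s,L)$,
\[
v(t)=y(t)\int_s^t\frac{d\tau}{y(\tau)^2},\qquad
V(t)=Y(t)\int_s^t\frac{d\tau}{Y(\tau)^2}.
\]
The function $v$ extends to a solution of \eqref{eq:hill} with $v(s)=0$ and
$y\dot v-\dot yv=1$. In particular, $v(L)=1/\mu$. Direct integration gives,
on $[t_c,L)$,
\[
V(t)=\frac1\mu+(L-t)\Big(\frac\mu s-\frac{1+\mu}{t_c}\Big)
=\frac1\mu+\frac{L-t}{s}.
\]
Since $y\leq Y$, one has $v\geq(y/Y)V$. As $t\uparrow L$, the estimate
$\ddot y=O(L-t)$ gives $y/Y=1+O((L-t)^2)$. Therefore
\[
v(t)\geq v(L)+(L-t)/s-O((L-t)^2),
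\]
which implies $\dot v(L)\leq-1/s$. Since $v$ is concave while it is
positive, it has a zero in $(L,L+s/\mu]$. Applying the hypothesis to $v$,
\[
\ell\leq L+\frac s\mu-s=\frac{4\mu L}{(1+\mu)^2},
\]
which is \eqref{eq:gain}. $\hfill\Box$
\end{pf}

Together, the two lemmas limit the exponential rate of amplification to
\begin{equation}\label{eq:gamma}
\gamma=\kappa\sqrt{a/h}.
\end{equation}

\begin{prop}\label{prop:rate}
Let \eqref{eq:lin} and $z>h>0$ hold on $\Real$. Then
\[
|G(t,s)|\leq\gamma^{-1}e^{\gamma(t-s)},\qquad t\geq s .
\]
\end{prop}
\begin{pf}
By Lemma \ref{lem:space}, Lemma \ref{lem:gain} applies with
$\ell=\sqrt{8h/a}$. In view of \eqref{eq:kappa}, inequality \eqref{eq:gain}
gives $\ln\mu\leq\gamma(t''-t')$. Let $\bar t$ be the last zero of
$G(\cdot,s)$ in $[s,t]$. Multiplying the gains between consecutive zeros
shows that the slope at $\bar t$ has modulus at most $e^{\gamma(\bar t-s)}$.
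By concavity, $|G(t,s)|\leq(t-\bar t)e^{\gamma(\bar t-s)}$. Finally,
$t-\bar t\leq\gamma^{-1}e^{\gamma(t-\bar t)}$. $\hfill\Box$
\end{pf}

\section{MANEUVER DESIGN}\label{sec:design}

This section constructs motions that approach the rate $\gamma$. It is
convenient to allow zero and impulsive tensions at first, and to remove
them afterwards. Define the open convex set
\[
\mathcal F=\{f:\ \|f+ge_z\|<a+g,\ f_z>-g\},
\]
which contains the origin.

\begin{defn}
A \emph{tug} of strength $k\geq0$ is a velocity jump
$\dot p\mapsto\dot p-kp$. A \emph{plan} is a continuous motion from rest at
$p_0$ to rest at $p_1$, with $z>h$, that satisfies $\ddot p+\lambda p=f$
apart from finitely many tugs. Here $\lambda\geq0$ and $f$ are piecewise
continuous, and $f$ remains in a compact subset of $\mathcal F$.
\end{defn}

Plans can be reversed in time. The next lemma shows that they can also be
flown with smooth inputs, a strictly taut cable and the full attitude
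dynamics.

\begin{lem}\label{lem:smooth}
Consider a plan of duration $t_f$. If $T_{\max}<\infty$, assume that it has
no tugs and that $\sup m\lambda r<T_{\max}$. Then, for every $\delta>0$,
any hovers at $p_0$ and $p_1$ are joined by a smooth transfer of duration
$t_f+2\delta$. In particular, $t^*\leq t_f$.
\end{lem}
\begin{pf}
See Appendix A. $\hfill\Box$
\end{pf}

\subsection{Elementary Maneuvers}

Fix $h'>h$ and $a'\in(0,a)$, and let $\omega=\sqrt{a'/h'}$. Each of the
following maneuvers starts and ends with $z=h'$ and $\dot z=0$, and keeps
$z\geq h'$.
\begin{itemize}
\item \textbf{Coast:} level flight with $\lambda=0$ and $f=0$.
\item \textbf{Swing:} level flight with $\lambda=\omega^2$ and $f=a'e_z$.
\item \textbf{Hop:} a climb of duration $s$ with $\lambda=0$ and $f=a'e_z$,
then a tug of strength $2a's/(h'+a's^2/2)$, which reverses $\dot z$, and
then a descent of duration $s$ with the same inputs.
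\end{itemize}
A finite sequence of these maneuvers is called a \emph{cruise}. During a
cruise the thrust is vertical, so $\ddot x+\lambda x=0$. The cruise
therefore multiplies the $2\times(d-1)$ horizontal state
\[
X=\begin{bmatrix}x^T\\ \dot x^T/\omega\end{bmatrix}
\]
on the left by a matrix of $SL_2$ that does not depend on $X$.

A cruise can be entered or left through a \emph{free flight}, in which
$\lambda=0$ and $p$ is a cubic polynomial in time. Starting from rest at
$p_i$, a free flight reaches $z=h'$, $\dot z=0$ with monotone altitude and
with any prescribed horizontal displacement and velocity. If these data and
$|z_i-h'|$ are bounded, then $f$ tends to zero uniformly as the duration
grows. Hence a single duration suffices for all such data.

\subsection{Pumping Cycle}

The \emph{pumping cycle} begins with a hop with $s=\sqrt2/\omega$. Its tug
occurs at altitude $2h'$ and has strength $k=\sqrt2\,\omega$. The hop is
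followed by a coast that brings the total duration to
\[
P=\frac{(1+\mu_*)^2}{\mu_*k}=\frac{\ln\mu_*}{\kappa\omega}.
\]
This is possible because $P\geq4/k=2s$.

\begin{prop}\label{prop:cruise}
Every $M\in SL_2$ is realized by a cruise of duration at most
$(\kappa^{-1}\ln\|M\|+18)/\omega$.
\end{prop}
\begin{pf}
In a pumping cycle, $\lambda=0$ apart from one tug. Its matrix thus has
trace $2-kP=-\mu_*-\mu_*^{-1}$, and so has the eigenvalue $-\mu_*$.
Consequently, $N=\lceil\ln\|M\|/\ln\mu_*\rceil$ cycles give a matrix of
norm at least $\|M\|$.

Scale all climb and coast times by a common factor in $[0,1]$. The matrix
depends continuously on this factor and is the identity when the factor is
zero. Some factor therefore gives a matrix $M'$ with $\|M'\|=\|M\|$. By the
singular value decomposition, $M=R_1M'R_2$ for two rotations $R_1,R_2$. Any
rotation is realized by a swing of duration at most $2\pi/\omega$. The
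total duration is at most $NP+4\pi/\omega$, and
$\kappa^{-1}\ln\mu_*+4\pi<18$. $\hfill\Box$
\end{pf}

\section{MINIMUM TRANSFER TIME}

The results of the two previous sections can now be matched.

\subsection{No Ground Clearance}

\begin{thm}\label{thm:zero}
Let $h=0$ and $T_{\max}=\infty$, and define
\[
t_\infty=\sqrt{2z_0/a}+\sqrt{2z_1/a}.
\]
Then, for any two hovers,
\[
\min\big\{t_\infty,\sqrt{2\Delta/b}\big\}\leq t^*\leq t_\infty .
\]
In particular, $t^*=t_\infty$ whenever
$\Delta\geq\frac ba(\sqrt{z_0}+\sqrt{z_1})^2$.
\end{thm}
\begin{pf}
\textit{Lower bound.} Consider a transfer of duration $t_f<t_\infty$. By
Lemma \ref{lem:space}, no nontrivial solution of \eqref{eq:hill} has two
zeros in $[0,t_f]$. Concavity then gives $0\leq G(t_f,s)\leq t_f-s$ for
$s\in[0,t_f]$, and \eqref{eq:voc} yields
$\dist(p_1,\Real p_0)\leq bt_f^2/2$. The same argument applies to the
reversed transfer, so $\Delta\leq bt_f^2/2$.

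\textit{Upper bound.} Fix $a'\in(0,a)$ and let $h'>0$ be small. Define
\[
s_0=\sqrt{2(z_0-h')/a'},\qquad k_0=a's_0/z_0 .
\]
Start with a tug of strength $k_0$. Then apply $\lambda=0$ and
$f=(\eta(t),a')$ for a time $s_0$, where $\eta$ lies in a fixed small ball
so that $f$ stays in a compact subset of $\mathcal F$. During this dive,
$z=h'+a'(s_0-t)^2/2$, so the dive ends with $z=h'$ and $\dot z=0$.

For $\eta=0$, the final value of $(x,\dot x)$ is
$((1-k_0s_0)x_0,-k_0x_0)$. As $h'\to0$, it tends to a pair $W_0^\circ$ of
parallel vectors, and $s_0$ tends to a positive limit. By controllability
of the double integrator, there is a neighborhood of $W_0^\circ$ all of
whose points can be reached for every sufficiently small $h'$. Reversing a
dive from $p_1$ gives, in the same way, a pair $W_1^\circ$ of parallel
vectors and a neighborhood from which the UAV can climb to rest at $p_1$.

Choose $W_0$ and $W_1$ in these neighborhoods, independently of $h'$, and
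view them as matrices with rows $x^T$ and $\dot x^T$. If $d=2$, take both
nonzero. If $d=3$, take them with the same nonzero determinant. This is
possible because, in any neighborhood of a singular $2\times2$ matrix, the
determinant takes all sufficiently small values. In both cases, $W_1=MW_0$
for some $M\in SL_2$ independent of $h'$.

In the coordinates $X$, this matrix has norm at most $\omega\|M\|$ once
$\omega\geq1$. By Proposition \ref{prop:cruise}, it is realized in a time
at most $(\kappa^{-1}\ln(\omega\|M\|)+18)/\omega$, which tends to zero with
$h'$. The dive, the cruise and the climb form a plan. Lemma
\ref{lem:smooth} thus gives $t^*\leq\sqrt{2z_0/a'}+\sqrt{2z_1/a'}$, and it
remains to let $a'\to a$. $\hfill\Box$
\end{pf}

\subsection{Positive Ground Clearance}

The previous maneuver passes arbitrarily close to the ground. When this is
forbidden, the minimum time becomes logarithmic in the offset.

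\begin{thm}\label{thm:log}
Let $h>0$ and $T_{\max}=\infty$. There is a constant $C$, depending only on
$g,a,h,z_0,z_1$, such that for all $x_0$ and $x_1$
\[
\left|\,t^*-\frac1\kappa\sqrt{\frac ha}\,
\ln\Big(1+\frac\Delta h\Big)\right|\leq C .
\]
\end{thm}
\begin{pf}
\textit{Lower bound.} Applying \eqref{eq:voc} and Proposition
\ref{prop:rate} to a transfer and to its reverse gives
\begin{equation}\label{eq:reach}
\Delta\leq b\gamma^{-2}\big(e^{\gamma t_f}-1\big).
\end{equation}
Hence $t^*\geq\gamma^{-1}\ln(1+\gamma^2\Delta/b)$, which implies the
required bound.

\textit{Upper bound.} Choose units such that $a=h=1$, so that
$\gamma=\kappa$. By reversibility, assume $\|x_1\|\geq\|x_0\|$. Write
$x_i=\|x_i\|\nu_i$ with $\|\nu_i\|=1$, let $\rho_i=1+\|x_i\|$, and let
$\varphi$ be the angle between $\nu_0$ and $\nu_1$.

If $d=2$, set $X_i=[\rho_i\nu_i,\ 0]^T$ and
\[
M=\nu_0\nu_1\,\mathrm{diag}(\rho_1/\rho_0,\rho_0/\rho_1).
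\]
If $d=3$, let $Q_i$ be the planar rotation with first row $\nu_i^T$, and
set $X_i=\mathrm{diag}(\rho_i,\rho_0/\rho_i)Q_i$ and
\[
M=\mathrm{diag}(\rho_1,\rho_0/\rho_1)\,Q_1Q_0^T\,\mathrm{diag}(1/\rho_0,1).
\]
In both cases, $M\in SL_2$, $X_1=MX_0$ and
\[
\|M\|\leq2\big(\rho_1/\rho_0+\rho_1|\sin\varphi|\big).
\]
Write $p_1=\beta p_0+w$ with $\|w\|\leq\Delta$. The vertical component
gives $|\beta|\leq(z_1+\Delta)/z_0$. The horizontal component gives
\[
\rho_1/\rho_0\leq1+|\beta|+\Delta,\qquad
\rho_1|\sin\varphi|\leq1+\Delta .
\]
Thus $\|M\|\leq C(1+\Delta)$.

Let $1<h'<\min\{z_0,z_1\}$ and $0<a'<1$. The state $X_i$ has horizontal
distance $1$ from $x_i$ and speed at most $1$. Free flights of uniformly
bounded duration therefore join $p_0$ to $X_0$, and $X_1$ to $p_1$. By
Proposition \ref{prop:cruise} and Lemma \ref{lem:smooth},
\[
t^*\leq C+(\kappa^{-1}\ln\|M\|+18)/\omega .
\]
Letting $h'\to1$ and $a'\to1$ completes the proof. $\hfill\Box$
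\end{pf}

\begin{rem}
The offset cannot be replaced by the distance between the endpoints. Let
$d=3$, $z_0=z_1$ and $\|x_0\|=\|x_1\|=D$. Half a turn around the station
takes a time that is bounded in $D$, since $\Delta\leq2z_0$. A quarter turn
takes $\gamma^{-1}\ln(D/h)+O(1)$.
\end{rem}

\subsection{Bounded Tension}

The last result applies to a winch of large but finite strength. No
relation is assumed between the distance and the tension limit.

\begin{thm}\label{thm:tension}
Fix $m,g,U$, $h>0$, $p_0$ and $z_1$, and let $D=\|x_1\|$. As $D\to\infty$
and $T_{\max}\to\infty$ jointly,
\[
t^*=(1+o(1))\left(\frac1\kappa\sqrt{\frac ha}\,\ln\frac Dh
+3\sqrt{\frac{2mD}{T_{\max}}}\right).
\]
\end{thm}
\begin{pf}
See Appendix B. $\hfill\Box$
\end{pf}

\begin{rem}
The two terms correspond to two stages of the maneuver. In the first, the
propellers are the limiting factor, and each pass over the station
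multiplies the amplitude by about $\mu_*$. In the second, the winch is the
limiting factor, and each pass multiplies the amplitude by $9$.
\end{rem}

\section{NUMERICAL EXAMPLE}

The following values are obtained by evaluating the formulas above. Let
$U=2mg$, so that $a=9.81\,[m/s^2]$ and $b=3a$. Let $x_0=0$ and
$z_0=z_1=5\,[m]$.
\begin{itemize}
\item \textbf{No cable:} the horizontal acceleration is at most $2g$, so a
rest-to-rest flight takes at least $\sqrt{2D/g}$. This is about $3.5\,[s]$
for $D=60\,[m]$ and $11.1\,[s]$ for $D=600\,[m]$.
\item \textbf{Unlimited winch, $h=0$:} Theorem \ref{thm:zero} gives
$t^*\approx2.02\,[s]$ for every $D\geq60\,[m]$.
\item \textbf{Unlimited winch, $h=1\,[m]$:} the limiting pumping cycle
lasts $1.56\,[s]$. A tenfold increase of a large $D$ adds $2.32\,[s]$ to
the leading term in Theorem \ref{thm:log}.
\end{itemize}
These figures are limits of the ideal model. The speeds involved grow with
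$D$, so drag and cable mass, which Assumption \ref{asm} excludes, will
eventually dominate in a physical system.

\section{CONCLUSIONS}

In the taut cable model, a winch that can only pull toward the station
changes the order of magnitude of the time needed to fly away from it. With
unlimited tension, this time saturates at an explicit value in the absence
of a ground clearance, and is logarithmic in the offset otherwise. A large
tension limit adds a square-root term that is governed by the winch rather
than by the propellers. The transfers constructed here are open-loop. Their
feedback implementation, the exact minimum time for small offsets, and the
effect of drag remain to be studied.

\appendix
\section{Proof of Lemma \ref{lem:smooth}}

Extend the plan by rest to $I=[-\delta,t_f+\delta]$, with $\lambda=0$ and
$f=0$ on the added intervals. Let $\Lambda$ be the measure $\lambda\,dt$
plus an atom of mass $k$ at each tug of strength $k$. For
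$\varepsilon<\delta/3$, let $\phi_\varepsilon$ be a nonnegative mollifier
supported in $[-\varepsilon,\varepsilon]$. Let
$\chi_\varepsilon:I\to[0,1]$ be smooth, equal to $1$ near the ends of $I$,
and supported within $\varepsilon$ of them. Define
\begin{align*}
\lambda_\varepsilon&=\Lambda*\phi_\varepsilon
+(1-\chi_\varepsilon)\varepsilon+\chi_\varepsilon\bar\lambda,\\
f_\varepsilon&=f*\phi_\varepsilon+\chi_\varepsilon\bar f,
\end{align*}
where $(\bar\lambda,\bar f)$ are the inputs of the hover at the nearer end.
Then $\lambda_\varepsilon>0$. The two terms of $f_\varepsilon$ have
disjoint supports. By convexity, the thrust $m(f_\varepsilon+ge_z)$ has
norm at most $U$ and a positive vertical component.

The motion starting from rest at $p_0$ satisfies
\[
p_\varepsilon(t)=p_0+\int_{-\delta}^t(t-s)
\big(f_\varepsilon-\lambda_\varepsilon p_\varepsilon\big)(s)\,ds .
\]
Since $\lambda_\varepsilon$ is bounded in $L^1$, Gronwall's inequality
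bounds $p_\varepsilon$ and $\dot p_\varepsilon$ uniformly. Moreover,
$\lambda_\varepsilon dt\to\Lambda$ weakly and $f_\varepsilon\to f$ in
$L^1$. Every uniform limit point of $p_\varepsilon$ therefore solves the
same Volterra equation with data $\Lambda$ and $f$, whose unique solution
is the plan. Hence $p_\varepsilon\to p$ uniformly.

On $J=[t_f+\delta/3,t_f+2\delta/3]$ one has
$\ddot p_\varepsilon=-\varepsilon p_\varepsilon$, so
$p_\varepsilon\to p_1$ in $C^2(J)$. Let $q_\varepsilon$ be the motion with
the same inputs that ends at rest at $p_1$. It tends to $p_1$ in $C^2(J)$,
and uniformly to the right of $J$. Pass from $p_\varepsilon$ to
$q_\varepsilon$ inside $J$ by means of a fixed smooth cutoff, keeping
$\lambda_\varepsilon$. The input $f$ required on $J$ then tends to zero
uniformly, so it lies in $\mathcal F$ for small $\varepsilon$.

For small $\varepsilon$, the resulting motion is smooth, has $z>h$ and
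$T>0$, and coincides with the two hovers near the ends of $I$. If the plan
has no tugs, the uniform convergence of $r$ shows that the tension is at
most $\max\{U,\sup m\lambda r\}+o(1)$, which is below $T_{\max}$.

Finally, the thrust direction $n(t)$ is smooth and stays in the upper
half-space. For $d=2$ it determines $\theta(t)\in(-\pi/2,\pi/2)$. For $d=3$
it lifts to a smooth attitude, whose rotation about $n$ can be chosen to
match both hovers. The torque is then obtained from the attitude equation.
$\hfill\Box$

\section{Proof of Theorem \ref{thm:tension}}

Choose units such that $a=h=1$, and let $\sigma=T_{\max}/m$.

\subsection{Lower Bound}

By \eqref{eq:voc} and Proposition \ref{prop:rate}, $r(t)\leq Ce^{\gamma t}$
for $t\geq0$, with $C$ independent of $D$ and $\sigma$. Consider a sequence
of transfers with $D,\sigma\to\infty$. Along a subsequence on which
$D/\sigma$ is bounded, the inequality $t_f\geq\gamma^{-1}\ln D-C$ is
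sufficient. Hence assume $D/\sigma\to\infty$.

Let $t_1$ be the first time at which $r=\sigma$. Then
\[
t_1\geq\gamma^{-1}\ln\sigma-C=\gamma^{-1}\ln D-o\big(\sqrt{D/\sigma}\big).
\]
It remains to show that every finite limit point $S$ of
$(t_f-t_1)\sqrt{\sigma/D}$ satisfies $S\geq3\sqrt2$.

The rescaled motions $q(s)=p(t_1+s\sqrt{D/\sigma})/D$ obey
\[
q''=f/\sigma-(T/T_{\max})\,q/\|q\|,
\]
and $\|q\|\leq\sigma/D$ for $s\leq0$. A subsequence converges locally in
$C^1$. Its limit, still denoted by $q$, vanishes for $s\leq0$ and is a
constant unit vector for $s\geq S$. Taking a weak-$*$ limit of
$T/T_{\max}$ gives $q''=-\tau q/\|q\|$ on $\{q\neq0\}$, with
$0\leq\tau\leq1$.

Call each component of $\{q\neq0\}$ an \emph{excursion}. An excursion
starts at the origin and conserves angular momentum, so it follows a ray.
Along it, $R=\|q\|$ satisfies $-1\leq R''\leq0$. By concavity, its initial
speed $v$ is positive. Suppose that $R=B$ and $R'=0$ after a time $L$. Then
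$L\geq v$, and $R'$ is bounded both by $v$ and by the remaining time. Thus
$B\leq vL-v^2/2$, that is,
\begin{equation}\label{eq:climb}
L\geq B/v+v/2 .
\end{equation}
If the excursion returns to the origin with speed $w$, then its maximum
satisfies $B\geq w^2/2$, and the return takes a time at least $w$. Its
duration is therefore at least
\begin{equation}\label{eq:exc}
\frac{(v+w)^2}{2v}=4(w-v)+\frac{(w-3v)^2}{2v}\geq4(w-v).
\end{equation}

Let the last, unbounded excursion start at $s_0$ with speed $v_0$. Since
$q$ is $C^1$ and $v_0>0$, it is immediately preceded by an excursion with
final speed $v_0$. Repeating this argument gives starting times
$s_0>s_1>\dots\geq0$, with speeds $v_j\leq s_j-s_{j+1}\to0$. Summing
\eqref{eq:exc} gives $s_0\geq4v_0$. Applying \eqref{eq:climb} with $B=1$ to
the last excursion,
\[
S\geq\tfrac92v_0+1/v_0\geq3\sqrt2 .
\]

\subsection{Upper Bound}

Fix $\varepsilon>0$. The constants below may depend on $\varepsilon$, but
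not on $D$ or $\sigma$. After an initial free flight, the plan stays in the
vertical plane through the origin and $p_1$, so $x$ is treated as a scalar.

\textit{First stage.} In the pumping cycle, replace the tug by an arc with
$f=a'e_z$ and a large constant $\lambda=\lambda_0$. On this arc $z$ is
harmonic, so it returns to $2h'$ with $\dot z$ reversed. End the arc at
that moment. As $\lambda_0\to\infty$, its duration is $(k+o(1))/\lambda_0$,
and the matrix of the modified cycle tends to that of the original one.
Hence $h'$, $a'$ and $\lambda_0$ can be fixed so that the modified cycle
has a duration $P'$ and an eigenvalue $-\mu'<-1$ with
\[
P'/\ln\mu'\leq(1+\varepsilon)/\gamma .
\]
Given $A\geq1$, let $j=\lceil\ln A/\ln\mu'\rceil$. Use a free flight to
reach the corresponding eigenvector of norm $A(\mu')^{-j}\leq1$, and
perform $j$ cycles. A swing then brings the UAV to rest at $x=A$ or at
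$x=-A$, as desired. This takes a time at most
$(1+\varepsilon)\gamma^{-1}\ln A+C$. Throughout this stage,
$\lambda r\leq KA$ for a constant $K$ independent of $A$.

\textit{Second stage.} Let $\sigma'=\sigma-1$. Fly at altitude $h'$ with
$f=\lambda h'e_z$, either coasting or \emph{pulling} with
$\lambda=\min\{\omega^2,\sigma'/|x|\}$. Then $0\leq f_z\leq a'$ and
$\lambda r\leq\sigma'+a'<\sigma$. If lengths are measured in units of
$\sigma'/\omega^2$ and times in units of $1/\omega$, pulling gives
\[
\ddot x=-\mathrm{sign}(x)\min\{|x|,1\}.
\]
From rest at $\mp u$, pull until $x=0$, coast, and pull again so as to stop
at $\pm9u$. The duration $\Theta(u)$ of this pass is continuous in $u>0$,
and is constant for $u\leq1/9$ by linearity. For $u\geq1$, the speed at the
origin is $v=\sqrt{2u-1}$. The three parts of the pass then last
$\sqrt{2u}+O(1)$, $(8u+\frac12)/v$ and $v$. Therefore
$\Theta(u)\leq6\sqrt{2u}+C$ for all $u>0$. In the original units, a pass
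from amplitude $B$ to amplitude $9B$ lasts at most
$6\sqrt{2B/\sigma'}+C$.

\textit{Assembly.} Let $N\geq0$ be the least integer such that $A=9^{-N}D$
satisfies $KA\leq\sigma/2$. For large $D$ and $\sigma$,
\[
A\geq\min\{D,\sigma/(18K)\}\geq1,\qquad N\leq C+\ln(1+D/\sigma).
\]
Perform the first stage up to amplitude $A$, ending on the side dictated by
the parity of $N$. Continue with $N$ passes of the second stage, and finish
with a vertical free flight to $p_1$. Since
$6\sum_{i\geq1}3^{-i}=3$ and $A\leq D$, the total duration is at most
\[
\frac{1+\varepsilon}{\gamma}\ln D+3\sqrt{\frac{2D}{\sigma-1}}+C(N+1).
\]
The last term is at most $\varepsilon\sqrt{D/\sigma}+C'$. The plan has no
tugs and satisfies $\sup\lambda r<\sigma$, so Lemma \ref{lem:smooth}
applies. Letting $D,\sigma\to\infty$ and then $\varepsilon\to0$ completes
the proof. $\hfill\Box$

\end{document}
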